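\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diver}{div}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\numberwithin{equation}{section}

\title{A Short Proof of Local Convergence for\\ Mean-Field Stein Variational Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent approximates a target measure by moving particles along a kernel-smoothed velocity field. For its mean-field flow on the torus with a Riesz kernel, Chizat, Colombo, Colombo and Fern\'andez-Real proved local convergence at a polynomial rate, in relative entropy and in Sobolev norms. We give a short, self-contained proof of their theorem. Weighting the top Sobolev norm by the inverse of the target makes the leading term dissipative by positivity of the kernel alone. Combined with the entropy, this norm yields an explicit Lyapunov functional. The proof needs no Kato--Ponce or Gagliardo--Nirenberg inequality and no bootstrap. It also requires less regularity of the target, and it applies to every even kernel whose Fourier coefficients are comparable to those of a Riesz kernel.
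\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD)~\cite{LW} samples a measure $\pi\propto e^{-V}$ with a system of particles that interact through a positive definite kernel $K$. With infinitely many particles and vanishing step size, their density $\rho_t$ obeys a nonlocal continuity equation~\cite{Liu,LLN}. This paper concerns the rate at which $\rho_t$ approaches $\pi$ on the torus $\T^d$, when the Fourier coefficients of $K$ decay like $|k|^{-2s}$ with $s>1$.

\paragraph{What is known: local polynomial convergence}
The relative entropy $\cH(\rho_t|\pi)$ decreases at a rate given by the kernel Stein discrepancy. This leads to weak convergence and to bounds on time averages~\cite{Korba}. It does not directly give a rate for $\rho_t$, because the discrepancy controls a weaker norm than the entropy. Chizat, Colombo, Colombo and Fern\'andez-Real~\cite[Theorem~2.2]{CCCF} proved that, for Riesz kernels and regular targets,
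\[
\cH(\rho_t|\pi)=O\big(t^{-\gamma/(s-1)}\big)
\]
if the initial density has small relative entropy and lies in $H^\gamma$ with $\gamma>\max\{d/2,s-1\}$.

\paragraph{What is difficult: a uniform Sobolev bound}
The rate follows by interpolation once $\rho_t$ is known to stay bounded in $H^\gamma$, and most of the proof in~\cite{CCCF} is devoted to this bound. It uses three commutator estimates of Kato--Ponce type with $L^\infty$ endpoints, taken from~\cite{Li} and transferred to the torus in~\cite{KMD}. It also uses fractional Gagliardo--Nirenberg inequalities~\cite{BM} and multiplication in Sobolev spaces of negative order. These are combined with a bound on a time-integrated Lipschitz norm, Gr\"onwall's lemma and a bootstrap.

\paragraph{Main results}
We prove the theorem in full (Theorem~\ref{thm:main}) by exhibiting a function of the entropy and of a weighted $H^\gamma$ norm that is nonincreasing along \emph{every} solution (Proposition~\ref{prop:lyap}). The only harmonic analysis involved is H\"older's and Young's inequalities for Fourier coefficients. The same argument lowers the assumption on the potential from $H^{\gamma+s}$ to $H^{\gamma+1}$. It also removes two of the three hypotheses imposed on general kernels in~\cite[Theorem~E.1]{CCCF}.

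\paragraph{Related work}
The method of~\cite{CCCF} comes from the study of Wasserstein flows of kernel discrepancies in~\cite{KMD}; see~\cite{LR} for later global results on interaction energies. A similar interplay between a dissipated energy and a high Sobolev norm appears in stability proofs for stratified fluids~\cite{Park}. For $s=1$, exponential convergence of SVGD follows from a Stein-log-Sobolev inequality~\cite{CSW,CCCF}. Work subsequent to~\cite{CCCF} treats particle limits~\cite{BBK,TdH}, added noise~\cite{BK} and discrete time~\cite{LGLN}. We know of no other proof of~\cite[Theorem~2.2]{CCCF}. The ideas we borrow are identified in Section~\ref{sec:ideas}.

\paragraph{Organization}
Section~\ref{sec:results} states the results and compares the two arguments. Section~\ref{sec:proof} gives the proof, and Section~\ref{sec:conclusion} discusses its limits. The appendices contain two routine verifications: the chain rule at the regularity of our solutions, and local existence.

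\section{Setting and main results}\label{sec:results}

\subsection{Setting}

Let $d\ge1$ and $\T^d=\R^d/\Z^d$, and let $\cP$ be the set of probability measures on $\T^d$. We write $f=\sum_k\widehat f_ke^{ik\cdot x}$, where $k$ runs over the vectors for which $e^{ik\cdot x}$ is $\Z^d$-periodic. For $\beta>0$, the operator $D^\beta$ multiplies $\widehat f_k$ by $|k|^\beta$. For $\beta\in\R$ we set
\[
\nm{f}_\beta^2:=|\widehat f_0|^2+\sum_{k\ne0}|k|^{2\beta}|\widehat f_k|^2 .
\]
This norm is nondecreasing in $\beta$ and equivalent to the $H^\beta$ norm. It equals the $\dot H^\beta$ norm on functions of zero mean.

The kernel $K$ is real and even, and for some $s>1$ and $b\ge1$ it satisfies
\begin{equation}\label{eq:K}
0\le\widehat K_0\le b,\qquad b^{-1}\le|k|^{2s}\widehat K_k\le b\quad\text{for }k\ne0 .
\end{equation}
The Riesz kernel $K_s$ is the case $\widehat K_0=0$, $b=1$. The target is $\pi=e^{-V}/\int e^{-V}$. To a density $\rho$ we associate
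\begin{equation}\label{eq:v}
\sigma:=\rho-\pi,\qquad w:=\nabla\rho+\rho\nabla V=\nabla\sigma+\sigma\nabla V,\qquad v:=-K*w .
\end{equation}
Thus $w$ is the distributional meaning of $\rho\nabla\log(\rho/\pi)$. The mean-field flow is
\begin{equation}\label{eq:flow}
\partial_t\rho+\diver(\rho v)=0,\qquad\rho_0=\bar\rho .
\end{equation}
A \emph{solution} is a weakly continuous curve $\rho:[0,T)\to\cP$ that belongs to $L^\infty_{\rm loc}([0,T);H^\gamma)$ and satisfies~\eqref{eq:flow} in distributions. It is \emph{maximal} if it has no extension to a longer interval. Under the regularity assumptions below, every solution satisfies the usual dissipation identity (see Lemma~\ref{lem:chain}):
\begin{equation}\label{eq:diss}
\frac{d}{dt}\cH=-I,\qquad\text{where}\quad\cH=\cH(\rho|\pi):=\int\rho\log\frac\rho\pi,\quad I:=\sum_k\widehat K_k|\widehat w_k|^2 .
\end{equation}

\subsection{Statement of the main results}

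\begin{thm}[Local polynomial convergence]\label{thm:main}
Let $s>1$, $\gamma>\max\{\frac d2,s-1\}$ and $M>0$, and let $K$ satisfy~\eqref{eq:K}. There exist $C,\delta>0$, depending only on $d,s,\gamma,b,M$, with the following property. If $\bar\rho\in\cP$ and
\[
\nm{V}_{H^{\gamma+1}}\le M,\qquad\nm{\bar\rho}_{H^\gamma}\le M,\qquad\cH(\bar\rho|\pi)\le\delta,
\]
then every maximal solution of~\eqref{eq:flow} is global, and for all $t\ge0$ and $\beta\in[0,\gamma]$,
\begin{align}
\cH(\rho_t|\pi)&\le\Big(\cH(\bar\rho|\pi)^{-\frac{s-1}\gamma}+\frac tC\Big)^{-\frac\gamma{s-1}},\label{eq:rate}\\
\nm{\rho_t-\pi}_{\dot H^\beta}^2&\le C\,\nm{\bar\rho-\pi}_{\dot H^\gamma}^{2\beta/\gamma}\Big(\cH(\bar\rho|\pi)^{-\frac{s-1}\gamma}+\frac tC\Big)^{-\frac{\gamma-\beta}{s-1}}.\label{eq:rate-sob}
\end{align}
The right-hand sides are read as $0$ when $\bar\rho=\pi$.
\end{thm}

\begin{rmk}[The original statement]
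Since $s>1$, we may take $K=K_s$ and $M=\nm V_{H^{\gamma+s}}+\nm{\bar\rho}_{H^\gamma}$. This gives~\cite[Theorem~2.2]{CCCF}, with the same range of exponents and the same dependence of the constants.
\end{rmk}

To state the monotonicity behind the theorem, fix
\[
\eps:=\tfrac12\min\big\{1,\ \gamma-\tfrac d2,\ \gamma-s+1\big\},\qquad\kappa:=\frac\eps\gamma\in(0,1),
\]
and define
\begin{equation}\label{eq:X}
X:=\Big(\int\frac{|D^\gamma\sigma|^2}\pi\Big)^{1/2},\qquad\Phi(x):=\int_0^x\frac{y^{\kappa-1}}{1+y}\,dy .
\end{equation}

\begin{prop}[Lyapunov functional]\label{prop:lyap}
Let $s,\gamma,K,V$ be as in Theorem~\ref{thm:main}. There is $C_0=C_0(d,s,\gamma,b,M)>0$ such that
\[
\Phi(X)+C_0\,\cH^{\kappa/2}
\]
is nonincreasing along every solution of~\eqref{eq:flow}, whatever the size of the initial datum.
\end{prop}

\paragraph{Extension to other kernels}
In addition to~\eqref{eq:K}, Theorem~E.1 of~\cite{CCCF} requires $L^p$ multiplier bounds and an expansion $|k|^{2s}\widehat K_k=\bar c+O(|k|^{-1})$. Neither is needed here. For example, Theorem~\ref{thm:main} covers the anisotropic Mat\'ern kernels $\widehat K_k=(1+k\cdot Bk)^{-s}$ with $B$ symmetric positive definite. For these kernels the expansion fails unless $B$ is a multiple of the identity.

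\subsection{Link with the original argument and ideas of the proof}\label{sec:ideas}

We keep from~\cite{CCCF,KMD} the principle that an $H^\gamma$ bound turns~\eqref{eq:diss} into a \L ojasiewicz inequality. We also keep their comparison between entropy and $L^2$ distance. The simplification is in the $H^\gamma$ bound, and it has three parts.

First, the leading linear term in the equation for $D^\gamma\sigma$ is $\pi D^\gamma\diver v$. In~\cite{CCCF}, its dissipation is extracted by commuting $\pi$ with $D^{\gamma+s}$, and is then used to absorb errors. The weight in~\eqref{eq:X} cancels the factor $\pi$. The principal part of what remains has a sign because $\widehat K_k\ge0$, and we discard it. Since $1/\pi$ is the Hessian of the entropy at equilibrium, this is an instance of the symmetrization of Friedrichs and Lax~\cite{FL}. Density weights play a related role for the Euler--Riesz system~\cite{CJ}.

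Second, we interpolate norms of the velocity, which $I$ controls directly. We therefore do not need the equivalence $I\approx\nm\sigma_{\dot H^{1-s}}^2$ of~\cite[Lemma~4.2]{CCCF}, nor the fractional multiplier estimates behind it. One integration by parts recovers $\nm\sigma_{L^2}$ from $v$. That step is a form of the $s=1$ Stein-log-Sobolev inequality of~\cite{CSW,CCCF}.

Third, any gain of $\eps$ derivatives in the error terms is enough. The Leibniz rule we need is then a non-sharp relative of the Kenig--Ponce--Vega estimate~\cite{KPV,Li}, and it follows from the mean value theorem. All errors, linear or not, obey one bound, which is matched by the decrease of $\cH^{\kappa/2}$. Differentiating a concave power of the energy is the classical device of \L ojasiewicz (see~\cite{Simon}), and it is used in~\cite[Lemma~4.4]{CCCF} under a bootstrap hypothesis. Here we keep track of the powers of $X$, and the variables separate.

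\section{Proof of the main results}\label{sec:proof}

From now on $s,\gamma,K,V$ are as in Theorem~\ref{thm:main}. We write $A\lesssim B$ if $A\le CB$ with $C=C(d,s,\gamma,b,M)$, and $\langle\cdot,\cdot\rangle$ denotes the duality between $H^{-1}$ and $H^1$.

\subsection{Basic estimates on the entropy and the velocity}

We use three textbook inequalities. For $q>d/2$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:tools}
\nm f_{L^\infty}\le\sum_k|\widehat f_k|\le C_{d,q}\nm f_q,\qquad
\nm{fg}_q\le C_{d,q}\nm f_q\nm g_q,\qquad
\nm f_{(1-\theta)\alpha+\theta\beta}\le\nm f_\alpha^{1-\theta}\nm f_\beta^\theta .
\end{equation}
The first is Cauchy--Schwarz and the third is H\"older. The second follows from the first, the bound $|k+l|^q\le2^q(|k|^q+|l|^q)$ and Young's inequality $\ell^1*\ell^2\subset\ell^2$. Summing the exponential series shows that $\pi$ and $1/\pi$ are bounded in $H^{\gamma+1}$, hence in $C^1$. In particular $X\approx\nm\sigma_\gamma$.

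\begin{lem}\label{lem:static}
For every $\rho\in\cP\cap H^\gamma$,
\begin{gather}
\frac{\nm\sigma_0^2}{2\max\{\nm\rho_{L^\infty},\nm\pi_{L^\infty}\}}\le\cH\lesssim\nm\sigma_0^2,\label{eq:entropy}\\
\nm v_s^2\lesssim I,\qquad\nm v_{\gamma+2s-1}\lesssim X,\qquad\nm\sigma_0\lesssim\nm v_{2s-1}.\label{eq:static}
\end{gather}
\end{lem}

\begin{proof}
From $\log r\le r-1$ we get $\cH\le\int\sigma^2/\pi$. For the lower bound, write $\cH=\int(\rho\log\frac\rho\pi-\rho+\pi)$. As a function of $\rho$, the integrand vanishes at $\pi$ together with its first derivative, and its second derivative is $1/\rho$. Taylor's formula gives~\eqref{eq:entropy}.

The first two bounds in~\eqref{eq:static} follow from $\widehat v_k=-\widehat K_k\widehat w_k$, from~\eqref{eq:K}, and from $\nm w_{\gamma-1}\le\nm\sigma_\gamma+\nm{\sigma\nabla V}_\gamma\lesssim X$. For the third, let
\[
\phi:=\frac{\nabla\Delta^{-1}\sigma-c}\pi,
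\]
with $c\in\R^d$ chosen so that $\int\phi=0$. Then $|c|\lesssim\nm\sigma_0$, and $\nm\phi_1\lesssim\nm\sigma_0$ because $1/\pi$ is bounded in $C^1$. The identity $\diver(\pi\phi)=\sigma$ reads $\sigma/\pi=\diver\phi-\phi\cdot\nabla V$. Hence
\[
\int\frac{\sigma^2}\pi=-\langle w,\phi\rangle\le b\sum_{k\ne0}|k|^{2s}|\widehat v_k||\widehat\phi_k|\lesssim\nm v_{2s-1}\nm\sigma_0 .\qedhere
\]
\end{proof}

If $\rho\ne\pi$, then $X>0$, and $I>0$ by~\eqref{eq:static}. We can thus define a length scale $h>0$ by
\begin{equation}\label{eq:h}
I=h^{2(\gamma+s-1)}X^2 .
\end{equation}
Each derivative that we give up gains a factor $h$:
\begin{align}
\nm v_{\gamma+2s-1-\beta}&\lesssim h^\beta X\qquad\text{for }0\le\beta\le\gamma+s-1,\label{eq:scale-v}\\
\nm\sigma_{\gamma-\beta}&\lesssim h^\beta X\qquad\text{for }0\le\beta\le\gamma.\label{eq:scale-s}
\end{align}
By interpolation it suffices to check the endpoints. For~\eqref{eq:scale-v} they are the first two bounds in~\eqref{eq:static}. For~\eqref{eq:scale-s} they are $\nm\sigma_\gamma\lesssim X$ and $\nm\sigma_0\lesssim\nm v_{2s-1}\lesssim h^\gamma X$. The last bound and~\eqref{eq:entropy} also give
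\begin{equation}\label{eq:scale-H}
\cH\lesssim h^{2\gamma}X^2 .
\end{equation}

\subsection{Control of the weighted Sobolev norm}

\begin{lem}[Leibniz rule]\label{lem:leibniz}
For any function $f\in H^\gamma$ and any vector field $v\in H^{\gamma+1}$, the remainder
\[
R(f,v):=D^\gamma\diver(fv)-v\cdot\nabla D^\gamma f-fD^\gamma\diver v
\]
satisfies $\nm{R(f,v)}_0\lesssim\nm f_\gamma\nm v_{\gamma+1-\eps}$.
\end{lem}

\begin{proof}
Each of the three terms is continuous from $H^\gamma\times H^{\gamma+1}$ to $H^{-1}$, so we may assume that $f$ and $v$ are smooth. With $m(k):=|k|^\gamma k$,
\[
\widehat{R(f,v)}_n=i\sum_{k+l=n}\big(m(k+l)-m(k)-m(l)\big)\cdot\widehat v_l\,\widehat f_k .
\]
If $|l|\le|k|$, then $|m(l)|\le|k|^\gamma|l|$, and $|m(k+l)-m(k)|\lesssim|k|^\gamma|l|$ by the mean value theorem. If $|k|\le|l|$, the symmetric argument gives the bound $|k||l|^\gamma\le|k|^\eps|l|^{\gamma+1-\eps}$. In both cases
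\[
|m(k+l)-m(k)-m(l)|\lesssim|k|^\gamma|l|+|k|^\eps|l|^{\gamma+1-\eps}.
\]
By Young's inequality, and then~\eqref{eq:tools} with $q=\gamma-\eps>d/2$,
\[
\nm{R(f,v)}_0\lesssim\nm f_\gamma\sum_l|l||\widehat v_l|+\nm v_{\gamma+1-\eps}\sum_k|k|^\eps|\widehat f_k|\lesssim\nm f_\gamma\nm v_{\gamma+1-\eps}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:energy}
Along any solution, $X^2$ is locally Lipschitz in time, and at almost every time with $X>0$,
\begin{equation}\label{eq:energy}
X'\lesssim(1+X)\nm v_{\gamma+1-\eps}+\nm\sigma_{\gamma-\eps}\nm v_{\gamma+1}.
\end{equation}
\end{lem}

\begin{proof}
Let $Q$ be the right-hand side of~\eqref{eq:energy} and let $u:=D^\gamma\sigma$. Applying $D^\gamma$ to~\eqref{eq:flow} and writing $\rho=\pi+\sigma$, we find
\[
\partial_tu+v\cdot\nabla u=-\pi D^\gamma\diver v-g,\qquad g:=R(\rho,v)+v\cdot\nabla D^\gamma\pi+\sigma D^\gamma\diver v .
\]
By~\eqref{eq:tools}, $\nm v_{C^1}\lesssim\nm v_{\gamma+1-\eps}$ and $\nm\sigma_{L^\infty}\lesssim\nm\sigma_{\gamma-\eps}$. Together with Lemma~\ref{lem:leibniz} and $\nm\pi_{\gamma+1}\lesssim1$, this gives $\nm g_0\lesssim Q$. In particular, $u$ solves a transport equation with source in $L^\infty_{\rm loc}([0,T);L^2)$. By Lemma~\ref{lem:chain}, $X^2$ is locally Lipschitz and we may test the equation with $u/\pi$:
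\[
XX'=\frac12\int u^2\diver\frac v\pi-\int\frac{gu}\pi-\int u\,D^\gamma\diver v .
\]
The first two terms are $\lesssim X^2\nm v_{C^1}+X\nm g_0\lesssim XQ$. In the third we integrate by parts and use $\nabla\sigma=w-\sigma\nabla V$:
\[
-\int u\,D^\gamma\diver v=\langle D^\gamma\nabla\sigma,D^\gamma v\rangle=-\sum_k|k|^{2\gamma}\widehat K_k|\widehat w_k|^2-\int D^\gamma(\sigma\nabla V)\cdot D^\gamma v .
\]
Since $\widehat K_k\ge0$, this is at most $\nm{\sigma\nabla V}_\gamma\nm v_\gamma\lesssim XQ$.
\end{proof}

\subsection{Proof of the monotonicity and of the decay rates}

By~\eqref{eq:diss}, a solution that reaches $\pi$ stays there, and all our claims are trivial from then on. We therefore work on the initial time interval where $\rho_t\ne\pi$. On it, $X$ and $\cH$ are positive and locally Lipschitz.

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
Our choice of $\eps$ ensures $2s-2+\eps\le\gamma+s-1$. So~\eqref{eq:scale-v} and~\eqref{eq:scale-s} give
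\[
\nm v_{\gamma+1-\eps}\lesssim h^{2s-2+\eps}X,\qquad\nm v_{\gamma+1}\lesssim h^{2s-2}X,\qquad\nm\sigma_{\gamma-\eps}\lesssim h^\eps X,
\]
and~\eqref{eq:energy} becomes $X'\lesssim(1+X)\,h^{2s-2+\eps}X$. Therefore
\[
\frac d{dt}\Phi(X)\lesssim h^{2s-2+\eps}X^\kappa=\big(h^{2\gamma}X^2\big)^{\frac\kappa2-1}I\lesssim\cH^{\frac\kappa2-1}I=-\frac2\kappa\,\frac d{dt}\cH^{\kappa/2}.
\]
Here we used, in order, \eqref{eq:h} with $\gamma\kappa=\eps$, then~\eqref{eq:scale-H} with $\frac\kappa2-1<0$, and finally~\eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumptions give $X_0\le A$ for some $A=A(d,\gamma,M)>0$. Define $\delta>0$ by $C_0\delta^{\kappa/2}=\Phi(2A)-\Phi(A)$. By Proposition~\ref{prop:lyap},
\begin{equation}\label{eq:trap}
\Phi(X_t)\le\Phi(X_0)+C_0\cH_0^{\kappa/2}\le\Phi(2A).
\end{equation}
Hence $X_t\le2A$ for all $t<T$, and $T=\infty$ by Lemma~\ref{lem:local}. Next, \eqref{eq:diss}, \eqref{eq:h} and~\eqref{eq:scale-H} yield
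\[
\frac d{dt}\cH^{-\frac{s-1}\gamma}=\frac{s-1}\gamma\,I\,\cH^{-\frac{\gamma+s-1}\gamma}\gtrsim X^{-\frac{2(s-1)}\gamma}\gtrsim1 .
\]
Integrating in time gives~\eqref{eq:rate}.

Finally, $\Phi(x)\approx x^\kappa$ on $[0,2A]$, and $\cH_0\lesssim X_0^2$ by~\eqref{eq:entropy}. The first inequality in~\eqref{eq:trap} thus gives $X_t\lesssim X_0$. Since $\nm{\rho_t}_{L^\infty}\lesssim1$, we also have $\nm{\sigma_t}_0^2\lesssim\cH_t$ by~\eqref{eq:entropy}. Hence
\[
\nm{\sigma_t}_\beta^2\le\nm{\sigma_t}_\gamma^{2\beta/\gamma}\nm{\sigma_t}_0^{2(\gamma-\beta)/\gamma}\lesssim\nm{\sigma_0}_\gamma^{2\beta/\gamma}\,\cH_t^{(\gamma-\beta)/\gamma},
\]
and~\eqref{eq:rate-sob} follows from~\eqref{eq:rate}.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

Local convergence of mean-field SVGD follows from one monotone quantity, and it depends on the kernel only through the sign and size of its Fourier coefficients. The argument has the following limits.
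\begin{itemize}
\item \textbf{Large entropy.} Proposition~\ref{prop:lyap} holds for all solutions, but $\Phi$ is bounded. It controls $X$ only when the functional starts below $\sup\Phi$, so the result remains local.
\item \textbf{Rougher targets.} We need $V\in H^{\gamma+1}$. Remark~2.4 of~\cite{CCCF} indicates that any regularity above $H^\gamma$ suffices for the entropy rate when $s$ and $\gamma$ are integers, and anticipates the same for other exponents. We do not prove that refinement.
\end{itemize}

\appendix

\section{The chain rule along solutions}

Both appendices use only classical arguments. Fix $q:=\gamma-\eps\in(d/2,\gamma)$. By~\eqref{eq:K} and~\eqref{eq:tools}, the linear map $f\mapsto v[f]:=-K*(\nabla f+f\nabla V)$ satisfies
\begin{equation}\label{eq:vmap}
\nm{v[f]}_{q+1}\lesssim\nm f_q,\qquad\nm{v[f]}_{\gamma+1}\lesssim\nm f_\gamma .
\end{equation}

\begin{lem}\label{lem:chain}
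Let $\rho$ be a solution with velocity $v$. Then $\cH$ is $C^1$ in time and~\eqref{eq:diss} holds. Moreover, let $u:[0,T)\to L^2$ be weakly continuous and solve $\partial_tu+v\cdot\nabla u=G$ in distributions, with $G\in L^\infty_{\rm loc}([0,T);L^2)$. Then $\int u^2/\pi$ is locally Lipschitz, and for almost every $t$,
\[
\frac d{dt}\int\frac{u^2}\pi=\int u^2\diver\frac v\pi+2\int\frac{Gu}\pi .
\]
\end{lem}

\begin{proof}
Weak continuity and the local $H^\gamma$ bound make $\rho$ continuous in $H^q$. By~\eqref{eq:vmap}, $v$ is continuous in time with values in $C^1$. Its flow $\Theta_t$ consists of $C^1$ diffeomorphisms, whose Jacobians $J_t>0$ satisfy $\partial_tJ=J\,(\diver v)\circ\Theta$.

Suppose that $f$ is weakly continuous in $L^2$ and $\partial_tf+\diver(fv)=F\in L^\infty_{\rm loc}([0,T);L^2)$. For smooth $\zeta$, the function $\zeta\circ\Theta_t^{-1}$ is $C^1$ in $(t,x)$ and is annihilated by $\partial_t+v\cdot\nabla$. Using it as a test function gives
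\begin{equation}\label{eq:char}
J_t\,f_t\circ\Theta_t=f_0+\int_0^tJ_\tau\,F_\tau\circ\Theta_\tau\,d\tau .
\end{equation}
For $f=\rho$ this says $J_t\,\rho_t\circ\Theta_t=\bar\rho$. Hence $\cH_t=\int\bar\rho\,(\log\bar\rho-\log J_t-\log\pi\circ\Theta_t)$, and
\[
\frac d{dt}\cH=\int\rho\,(v\cdot\nabla V-\diver v)=\langle w,v\rangle=-I .
\]
For $f=u$ and $F=G+u\diver v$, formula~\eqref{eq:char} shows that $u_t\circ\Theta_t$ is locally Lipschitz in $L^2$, with derivative $G_t\circ\Theta_t$. It remains to differentiate $\int u^2/\pi=\int(u\circ\Theta)^2\,J/(\pi\circ\Theta)$, using $\partial_t\big(J/(\pi\circ\Theta)\big)=J\,\diver(v/\pi)\circ\Theta$.
\end{proof}

\section{Local existence and continuation}

For the local theory, \cite{CCCF} refers to the arguments of~\cite[Section~2]{KMD}. The part we need follows from Lemma~\ref{lem:leibniz} and Tonelli's method of delays. Uniqueness is not needed, since our estimates apply to every solution.

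\begin{lem}\label{lem:local}
Every $\bar\rho\in\cP\cap H^\gamma$ is the initial datum of a solution. A solution on $[0,T)$ with $T<\infty$ and $\sup_{t<T}\nm{\rho_t}_\gamma<\infty$ is not maximal.
\end{lem}

\begin{proof}
If $f$ and $v$ are smooth in space and $\partial_tf+\diver(fv)=0$, then Lemma~\ref{lem:leibniz} gives
\begin{equation}\label{eq:linear}
\frac12\frac d{dt}\nm f_\gamma^2=\int D^\gamma f\,\Big(\frac12D^\gamma f\,\diver v-fD^\gamma\diver v-R(f,v)\Big)\lesssim\nm v_{\gamma+1}\nm f_\gamma^2 .
\end{equation}
Let $S_n$ be convolution with a smooth nonnegative approximate identity. Set $\rho^n_t:=S_n\bar\rho$ for $t\le0$, and solve
\[
\partial_t\rho^n_t+\diver\big(\rho^n_t\,S_nv[\rho^n_{t-1/n}]\big)=0
\]
by characteristics on successive intervals of length $1/n$. Each $\rho_t^n$ is a smooth probability density. By~\eqref{eq:vmap} and~\eqref{eq:linear}, the function $a(t):=\sup_{\tau\le t}\nm{\rho^n_\tau}_\gamma$ satisfies $a(t)\le\nm{\bar\rho}_\gamma+C_1\int_0^ta^2$, with $C_1$ independent of $n$. Thus $a\le2\nm{\bar\rho}_\gamma$ up to the time $T_0:=(2C_1\nm{\bar\rho}_\gamma)^{-1}$.

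The equation then bounds $\partial_t\rho^n$ in $H^{\gamma-1}$. By interpolation and the Arzel\`a--Ascoli theorem, a subsequence converges in $C([-1,T_0];H^q)$. The densities converge uniformly, and so do the velocities by~\eqref{eq:vmap}. The limit is bounded in $H^\gamma$ and solves~\eqref{eq:flow}.

Finally, a solution that is bounded in $H^\gamma$ on $[0,T)$ is Lipschitz in time with values in $H^{\gamma-1}$. If $T<\infty$, it has a limit $\rho_T\in\cP\cap H^\gamma$, and a solution starting from $\rho_T$ extends it.
\end{proof}

\end{document}
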